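\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\tr}{tr}
\newcommand{\Bh}{\widehat{B}}
\newcommand{\Ch}{\widehat{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\title{On the Consistency of Necessary and Sufficient\\ Causal Structural Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Causal graphs are often learned in order to explain a single outcome. The \textit{necessary and sufficient causal structural learning} (NSCSL) method of Cai, Wang, Jordan and Song does this by adding causal effects to a least-squares loss. Their main theorem says that the minimizer is consistent when the error variances are equal and the topological ordering is consistently estimated. We give a one-page proof whose only probabilistic input is the law of large numbers. After a change of variables, the estimator is an $m\times m$ matrix with squared Frobenius norm at most $m+o_P(1)$. Its diagonal entries equal one, so all its other entries tend to zero. The proof covers direct and total effects together, keeps the quadratic terms of the loss, and does not use Gaussianity. Short additions remove the ordering assumption and give a rate of convergence.
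\end{abstract}

\section{Introduction}

Score-based causal discovery estimates a directed acyclic graph (DAG) by minimizing a loss over weighted adjacency matrices \cite{vdg,zheng,yu}. When one outcome is of interest, much of the graph may have no bearing on it. The NSCSL method of Cai et al.\ \cite{cai} therefore adds a term that rewards large causal effects on the outcome. Its statistical guarantee is Theorem 5.1 of \cite{cai}: in a linear model with independent Gaussian errors of equal variance and a bounded true matrix, a consistent ordering implies a consistent estimate of the matrix.

The difficulty lies in the \textbf{reward}. Unlike a sparsity penalty, it is unbounded below, and for total effects it can outgrow the least-squares loss. The loss is not convex and the parameter space is not compact. The proof in \cite[App.~D.3]{cai} imports a deviation bound from \cite{vdg}, and two inequalities and the concluding steps from \cite{shi}. It omits the squared term of the causal-effect constraint and carries out the calculation for direct effects. We know of no other proof of the theorem.

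In this work, we compare the loss with the squared norm of one matrix. We make three \textbf{contributions}.

\noindent$\bullet$ We prove the theorem from the law of large numbers and a scalar inequality (Theorem~\ref{thm:main}). No concentration inequality, support set, union bound over orderings or compactness argument is needed.\\
$\bullet$ We make the conditions on the tuning parameters explicit. They allow the multipliers used in \cite{cai}, and Example~\ref{ex} shows that the theorem fails without conditions of this kind.\\
$\bullet$ With the same change of variables, we remove the ordering assumption (Theorem~\ref{thm:order}) and obtain a finite-sample bound that allows the dimension to grow (Theorem~\ref{thm:rate}).

The other two theorems of \cite{cai} concern probabilities of causation. They are not needed for consistency and are discussed in Appendix~\ref{app:poc}.

\subsection{Related Works}

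The closest work is on \textit{linear models with equal error variances}. Peters and B\"uhlmann \cite{peters} proved identifiability in the Gaussian case, and Chen et al.\ \cite{chen} obtained it by removing source nodes one at a time. Loh and B\"uhlmann \cite[Thm.~7]{loh} showed that the true matrix is the only acyclic minimizer of the population least-squares score. Our change of variables comes from their proof, and it also appears in the population analysis of Rey et al.\ \cite{rey}. We apply it to the sample loss.

A second line of work gives \textit{guarantees for penalized estimators}. Comparing the loss at the estimator with the loss at the truth is classical; see Knight and Fu \cite{knight} for regression with nonnegative penalties of order $o(n)$. High-dimensional results for DAGs with sparsity penalties appear in \cite{vdg,aragam,shi}. These penalties are also nonnegative, so they can be discarded when the loss is bounded from below. The ingredients specific to our proof are inequality \eqref{eq:scalar}, which takes the place of that step, and the rescaling in Step 2.

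Finally, NSCSL builds on \textit{continuous acyclicity constraints} \cite{zheng,yu}. Ng et al.\ \cite{ng} study how a growing quadratic penalty forces acyclicity in the limit, and Theorem~\ref{thm:order} uses that mechanism.

\section{Framework}\label{sec:frame}

\textbf{Graph terminology.} A matrix $B=(b_{ij})\in\mathbb{R}^{m\times m}$ has an edge $j\to i$ of weight $b_{ij}$ whenever $b_{ij}\neq0$. A topological ordering of $B$ is a labeling of the nodes that makes $B$ strictly lower triangular. One exists exactly when $B$ is acyclic. We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the spectral norm.

\textbf{Structural equation model.} A selector $g$ picks $d\geq1$ of the features $Z$. Let $m=d+1$ and $W=(g(Z)^\top,Y)^\top$, so that node $m$ is the outcome. The model is
\begin{equation}\label{eq:model}
W=B_0W+\epsilon,\qquad B_0=\begin{bmatrix}B_g&0\\ \theta&0\end{bmatrix}\ \text{acyclic}.
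\end{equation}
The columns of $\mathbf{W}\in\mathbb{R}^{m\times n}$ are $n$ independent copies of $W$. Except in Theorem~\ref{thm:rate}, the model is fixed as $n\to\infty$.

\textbf{Causal effects and loss.} The direct effect of feature $i$ is $DE_i(B)=b_{mi}$. Its total effect $TE_i(B)$ is the sum, over directed paths from $i$ to $m$ with no repeated node, of the product of the edge weights. Let $CE$ denote either effect, let $T(B)=\sum_{i=1}^d|CE_i(B)|$, and put
\[
h_1(B)=\tr\{(I+tB\circ B)^m\}-m,\qquad h_2(B)=\delta^*-T(B)+\sum_{i=1}^m|b_{im}|.
\]
Here $t>0$ is fixed, $\circ$ is the entrywise product, and $\delta^*\geq0$ is a reference value for $T$ estimated from the data. The function $h_1$ is a positive combination of $\tr\{(B\circ B)^j\}$ for $1\le j\le m$, so it is nonnegative and vanishes exactly on acyclic matrices. The NSCSL loss \cite[Eq.~5]{cai}, with the least-squares score used in the proof there, is
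\begin{equation}\label{eq:loss}
L(B)=\|(I-B)\mathbf{W}\|^2+\lambda_1h_1(B)+c\,h_1(B)^2+\lambda h_2(B)+\rho\,h_2(B)^2 .
\end{equation}
The parameters $\lambda_1,c,\rho\geq0$ and $\lambda\in\mathbb{R}$ may depend on $n$ and on the data. Let $\Bh$ be any minimizer of $L$, either over all matrices or over acyclic matrices.

As in \cite[App.~D.3]{cai}, we hold $g$ fixed and so omit the size penalty $\gamma|g|$. This loses nothing in Theorem~\ref{thm:main}. A joint minimizer over $(B,g)$ that recovers an ordering of the true graph has selected its nodes, and its matrix then minimizes \eqref{eq:loss}.

\textbf{Notations and assumptions.} Let $k=2$ for direct effects and $k=\max(d,2)$ for total effects. Each $CE_i$ is then a polynomial in $B$ of degree at most $k$. Define
\[
\Lambda=|\lambda|\quad\text{if $k=2$ or $\lambda=0$},\qquad\quad
\Lambda=|\lambda|\,(|\lambda|/\rho)^{1-2/k}\in(0,\infty]\quad\text{otherwise}.
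\]
We assume:

\noindent(A1). \textbf{Equal variance}: $\EE(\epsilon\epsilon^\top)=\sigma^2I$ with $0<\sigma<\infty$.\\
(A2). \textbf{Multiplier}: $\Lambda=o_P(n)$, $\lambda=o_P(n)$ and $\delta^*=O_P(1)$.\\
(A3). \textbf{Quadratic weight}: either $\rho=o_P(n)$, or $\delta^*\to T(B_0)$ in probability.

Centered independent Gaussian errors of equal variance satisfy (A1). The statement in \cite{cai} leaves the tuning implicit, and its proof takes $\lambda=O\{(n\log n)^{1/2}\}$. At this scale, (A2) and (A3) cover both forms of the estimator considered there.

The proof in \cite{cai} sets $\rho=0$. Then (A3) holds, and $\delta^*$ only adds a constant to $L$, so it may be replaced by zero. Hence (A2) holds when $k=2$. In the remaining case, total effects with $d\geq3$, a weight $\lambda>0$ leaves the loss with no minimizer (Example~\ref{ex}).

The algorithm in \cite{cai} instead sends $\rho$ to infinity. As soon as $\rho$ is bounded away from zero, $\Lambda=O\{(n\log n)^{1-1/k}\}=o(n)$ for both effects. By (A3), $\rho$ may grow arbitrarily fast provided that the reference value is consistent, and this proviso is necessary (Example~\ref{ex}).

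\section{Consistency of Causal Structural Learning}

We prove the main theorem in \S\ref{sec:main} and state two extensions in \S\ref{sec:ext}.

\subsection{Main Theorem and Its Proof}\label{sec:main}

\begin{theorem}[Consistency; Theorem 5.1 of \cite{cai}]\label{thm:main}
Suppose that Model \eqref{eq:model} and (A1)--(A3) hold, and that $\Bh$ and $B_0$ have a common topological ordering with probability tending to one. Then $\Bh\to B_0$ in probability.
\end{theorem}

\begin{proof}
Let $\mathbf{E}=(I-B_0)\mathbf{W}$ be the matrix of errors. By the law of large numbers, $S=\mathbf{E}\mathbf{E}^\top/n\to\sigma^2I$ in probability, so the least eigenvalue $s$ of $S$ tends to $\sigma^2$. For any matrix $B$, put
\begin{equation}\label{eq:C}
C=C(B)=(I-B)(I-B_0)^{-1},\qquad\text{so that}\qquad B-B_0=(I-C)(I-B_0).
\end{equation}
Since $(I-B)\mathbf{W}=C\mathbf{E}$, the first term of $L(B)$ is $n\tr(CSC^\top)\geq ns\|C\|^2$.

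\textbf{Step 1: Bound the loss from below.} For every real $h$,
\begin{equation}\label{eq:scalar}
\lambda h+\rho h^2\geq-\Lambda|h|^{2/k}.
\end{equation}
Indeed, the left side is negative only if $\rho|h|<|\lambda|$, and in that case $|\lambda h|=|\lambda|\,|h|^{1-2/k}|h|^{2/k}\leq\Lambda|h|^{2/k}$.

By \eqref{eq:C}, each $CE_i(B)$ and each $b_{im}$ is a fixed polynomial in $C$ of degree at most $k$. Hence $|h_2(B)|\leq(\delta^*+K)(1+\|C\|^2)^{k/2}$ for a constant $K$. Put $a=(\delta^*+K)^{2/k}\Lambda/n$, which is $o_P(1)$ by (A2). Applying \eqref{eq:scalar} with $h=h_2(B)$ and discarding the nonnegative terms in $h_1$ gives
\begin{equation}\label{eq:lower}
L(B)/n\geq(s-a)\|C\|^2-a\qquad\text{for all }B.
\end{equation}

\textbf{Step 2: Bound the minimum from above.} We exhibit an acyclic $B'$ with $L(B')/n\to m\sigma^2$ in probability. If $\rho=o_P(n)$, take $B'=B_0$, for which $L(B_0)/n=\tr S+o_P(1)$.

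Otherwise $\delta^*\to T(B_0)$, and we rescale the last row. The vector of effects of $B_0$ is $\theta M$, where $M=I$ for direct effects and $M=(I-B_g)^{-1}$ for total effects. Write $\theta M=T(B_0)v$ with $\sum_i|v_i|=1$, and form $B'$ by replacing $\theta$ with $\delta^*vM^{-1}$. Then $h_1(B')=h_2(B')=0$ and $B'\to B_0$, so $L(B')/n=\tr\{C(B')SC(B')^\top\}\to m\sigma^2$.

Since $L(\Bh)\leq L(B')$ and $s-a\to\sigma^2$, inequality \eqref{eq:lower} shows that $\Ch=C(\Bh)$ satisfies
\begin{equation}\label{eq:norm}
\|\Ch\|^2\leq m+o_P(1).
\end{equation}

\textbf{Step 3: Subtract the diagonal.} In a common topological ordering, $I-\Bh$ and $I-B_0$ are lower triangular with unit diagonal, and hence so is $\Ch$. With probability tending to one, therefore,
\[
\|\Ch-I\|^2=\|\Ch\|^2-m\leq o_P(1).
\]
By \eqref{eq:C}, $\Bh\to B_0$ in probability.
\end{proof}

Inequality \eqref{eq:lower} also shows that a minimizer exists with probability tending to one, because $L$ is continuous and the acyclic matrices form a closed set. The proof applies unchanged to any $\Bh$ that minimizes $L$ up to $o_P(n)$.

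\subsection{Extensions to Unknown Ordering and Finite Samples}\label{sec:ext}

The ordering enters only in Step 3. It need not be assumed once acyclicity is enforced.

\begin{theorem}[Consistency with Unknown Ordering]\label{thm:order}
Fix $g$, and suppose that Model \eqref{eq:model} and (A1)--(A3) hold. Let $\Bh$ minimize $L$ over acyclic matrices, or over all matrices with $c/n\to\infty$ in probability. Then $\Bh\to B_0$ in probability.
\end{theorem}

Expanding the least-squares term around $C=I$ gives a bound that is valid for every $n$ and $d$.

\begin{theorem}[Finite-Sample Bound]\label{thm:rate}
Suppose that Model \eqref{eq:model} and (A1) hold. Let $\eta=\|S/\sigma^2-I\|$, $\beta=\|I-B_0\|_2$ and $\mu=\lambda+2\rho h_2(B_0)$. Whenever $\eta\leq1/2$ and $\Bh$ and $B_0$ have a common topological ordering,
\[
\|\Bh-B_0\|\leq\beta(4\eta+r).
\]
Here one may take $r=2\beta\sqrt{2d+1}\,|\mu|/(n\sigma^2)$ for direct effects, and $r=|\mu|/(\sigma\sqrt{2\rho n})$ for either effect if $\rho>0$.
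\end{theorem}

Both proofs are in Appendix~\ref{app:proofs}. For Gaussian errors, the entries of $S/\sigma^2-I$ are centered, with variance $2/n$ on the diagonal and $1/n$ elsewhere, so $\EE\eta^2=m(m+1)/n$. Take direct effects, $\rho=0$, fixed $\sigma$ and $\|B_0\|_2=O(1)$, as in \cite[App.~D.3]{cai}. If $d^2=o(n)$ and the ordering is consistent, then
\[
\|\Bh-B_0\|=O_P\big(d/\sqrt n+|\lambda|\sqrt d/n\big).
\]
The bound in \cite{cai} is $(N\log n/n)^{1/2}+\lambda\{s_0(d+1)\}^{1/2}/n$, where $N$ counts the nonzero entries of $B_0$ and $\Bh$ and $s_0$ is the maximum degree. The loss has no sparsity penalty, so with $Y$ ordered last the feature rows of $\Bh$ are ordinary least-squares fits on all predecessors, and $N\geq d(d-1)/2$ almost surely. For a true ordering of a nonempty graph, our rate is thus at least as good.

We close with an example on the role of the tuning conditions.

\begin{example}[Failure without (A2) or (A3)]\label{ex}
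Label the nodes in a true ordering with $Y$ last. Let $\delta^*$ be constant, and let $\lambda=o(n)$ and $\rho$ be deterministic. Both failures below occur even if the search is restricted to this ordering.

(i) Take total effects, $d\geq3$ and $\lambda>0$. Let $B_w$ be the chain $1\to2\to\cdots\to m$ with all weights equal to $w\geq1$. Then $T(B_w)=w+\cdots+w^d$, while the least-squares term is at most $4w^2\|\mathbf{W}\|^2=w^2O_P(n)$. If $\rho=0$, then $L(B_w)\to-\infty$ as $w\to\infty$, so there is no minimizer.

If $\rho>0$ and $\Lambda/n\to\infty$, then $\lambda/\rho\to\infty$. Choose $w$ with $h_2(B_w)=-\lambda/(2\rho)$. Then $w=O\{(\lambda/\rho)^{1/d}\}$ and
\[
L(B_w)/n\leq(\lambda/\rho)^{2/d}\{O_P(1)-\Lambda/(4n)\}\to-\infty .
\]
On any bounded set, $L/n\geq-O(\lambda/n)=-o(1)$. Hence $\|\Bh\|\to\infty$ in probability, and $n$ is the right threshold for $\Lambda$.

(ii) Take either effect, $\delta^*\neq T(B_0)$ and $\rho/n\to\infty$. The rescaled matrix of Step 2 has loss $O_P(n)$. On a small ball around $B_0$, $|h_2|$ lies between two positive constants, so $L/n\to\infty$ uniformly there. Hence $\Bh$ lies outside this ball with probability tending to one.
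\end{example}

\section{Limitations and Future Research}

We have shown that the consistency of NSCSL follows from the norm bound \eqref{eq:norm} and the diagonal of a triangular matrix. Three limitations remain. First, like the theorem of \cite{cai}, our results concern the matrix for a selector under which Model \eqref{eq:model} holds. They do not show that minimizing over $g$ finds the causally relevant features. Second, they concern global or nearly global minimizers of the least-squares form of the loss, which a gradient method need not reach. Third, Theorem~\ref{thm:order} is for a fixed model, and the rate above needs $d^2=o(n)$. Combining the total-effect reward with a sparsity penalty in higher dimensions is a natural next problem.

\appendix

\section{Technical Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:order}}

\textbf{Part 1: $B_0$ is the only acyclic $B$ with $\|C(B)\|^2\leq m$.} This fact is due to Loh and B\"uhlmann \cite[Thm.~7]{loh}. We include a proof for completeness. It combines the arithmetic--geometric mean argument recalled in \cite[\S2.2]{chang} with an induction on source nodes in the spirit of \cite{chen}.

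Let $B$ be acyclic with $\|C\|^2\leq m$. Since $\det(I-B)=\det(I-B_0)=1$, the $m$ squared singular values of $C$ have product one and sum at most $m$. They therefore all equal one, and every row of $C$ is a unit vector.

Label the nodes in a topological ordering of $B$. Then $A=(I-B)^{-1}$ is lower triangular with unit diagonal, and $AC=(I-B_0)^{-1}$ has unit diagonal under any labeling. Suppose that the first $j-1$ rows of $C$ agree with those of $I$. Then
\[
1=(AC)_{jj}=C_{jj}+\sum_{i<j}A_{ji}C_{ij}=C_{jj}.
\]
Row $j$ of $C$ is a unit vector, so it also agrees with that of $I$. By induction $C=I$, that is, $B=B_0$.

\textbf{Part 2: Convergence.} Steps 1 and 2 did not use the ordering, so \eqref{eq:norm} holds. We also have $h_1(\Bh)=o_P(1)$. This is immediate if $\Bh$ is acyclic. Otherwise, keeping the term $c\,h_1^2$ in Step 1 gives $(c/n)h_1(\Bh)^2\leq L(B')/n+a=O_P(1)$ whenever $s\geq a$, and $c/n\to\infty$.

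Hence, for each $\tau>0$, $\Bh$ lies with probability tending to one in
\[
\mathcal{K}_\tau=\{B:\|C(B)\|^2\leq m+\tau,\ h_1(B)\leq\tau\}.
\]
These sets are compact by \eqref{eq:C}, and by Part 1 they decrease to $\{B_0\}$ as $\tau\downarrow0$. Every neighborhood of $B_0$ therefore contains one of them. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}

Put $\Delta=I-\Ch$ and $x=\|\Delta\|$. By \eqref{eq:C}, $\|\Bh-B_0\|\leq\beta x$, so it suffices to show that $x\leq4\eta+r$. As in Step 3, $\Delta$ has zero diagonal. The least-squares term at $\Bh$ minus that at $B_0$ is therefore
\[
n\tr(\Delta S\Delta^\top)-2n\tr\{\Delta(S-\sigma^2I)\}\geq n\sigma^2(x^2/2-2\eta x).
\]
With $u=h_2(\Bh)-h_2(B_0)$, the terms in $h_2$ change by $\mu u+\rho u^2$. The terms in $h_1$ vanish at both matrices. Thus $L(\Bh)\leq L(B_0)$ gives
\[
x^2\leq4\eta x-\frac{2(\mu u+\rho u^2)}{n\sigma^2}.
\]
For direct effects, $h_2-\delta^*$ is a signed sum of the absolute values of $2d+1$ distinct entries. So $|u|\leq\sqrt{2d+1}\,\beta x$, and $x^2\leq4\eta x+rx$. For either effect with $\rho>0$, we have $\mu u+\rho u^2\geq-\mu^2/(4\rho)$, and $x^2\leq4\eta x+r^2$. Each of these inequalities implies $x\leq4\eta+r$. \qed

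\section{Discussion on Probabilities of Causation}\label{app:poc}

Theorems 4.4 and 4.6 of \cite{cai} bound a probability of causation $\mathrm{POC}(y)=\PP(U=y,V\neq y)$ for a discrete outcome. Here $U$ and $V$ are the potential outcomes under $Z_i=z_i$ and $Z_i\neq z_i$. The other features are set to $z_{-i}$ in the conditional version and left free in the marginal version. Cancelling $\PP(U=y,V=y)$ gives
\[
\mathrm{POC}(y)-\PP(U\neq y,V=y)=\PP(U=y)-\PP(V=y).
\]
So $\mathrm{POC}(y)\geq\PP(U=y)-\PP(V=y)$, a bound found in Tian and Pearl \cite{tian}. Multiplying by $y\geq0$ and summing gives $\sum_yy\,\mathrm{POC}(y)\geq\EE U-\EE V$. For binary $Z_i$, $|\EE U-\EE V|$ is the absolute total effect in the marginal version, and the absolute direct effect at the level $z_{-i}$ in the conditional version. With direct effects read at that level, both theorems follow whenever $U$ and $V$ have the corresponding conditional laws of $Y$.

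In the conditional version, they have these laws by the consistency and joint ignorability assumptions of \cite{cai}. For nonbinary $Z_i$, we read the intervention $Z_i\neq z_i$ as an independent draw from the law of $Z_i$ given $Z_i\neq z_i$ and $Z_{-i}=z_{-i}$.

In the marginal version, the same argument works if $Y(Z_i=z)$ is independent of $Z_i$ for every $z$. The conditional ignorability assumed in \cite{cai} is not enough. Let $Z_1,N_1,N_2$ be independent Bernoulli variables with means $1/2,1/4,1/4$, and set $Z_2=Z_1+N_1$ and $Y=Z_1+N_2$ modulo 2. Joint ignorability holds, and so does ignorability given the parent $Z_1$. Intervening on $Z_2$ never changes $Y$, so its marginal POC is zero. Yet $\PP(Y=1\mid Z_2=1)-\PP(Y=1\mid Z_2=0)=5/8-3/8>0$.

\begin{thebibliography}{99}

\bibitem{aragam} B.~Aragam, A.~A. Amini and Q.~Zhou. Learning directed acyclic graphs with penalized neighbourhood regression. arXiv:1511.08963, 2015.

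\bibitem{cai} H.~Cai, Y.~Wang, M.~I. Jordan and R.~Song. On learning necessary and sufficient causal graphs. \textit{Advances in Neural Information Processing Systems} 36, 2023. arXiv:2301.12389.

\bibitem{chang} H.~Chang and J.~Kim. Identifiability of the minimum-trace directed acyclic graph and hill climbing algorithms without strict local optima under weakly increasing error variances. arXiv:2508.05706, 2025.

\bibitem{chen} W.~Chen, M.~Drton and Y.~S. Wang. On causal discovery with an equal-variance assumption. \textit{Biometrika}, 106(4):973--980, 2019.

\bibitem{knight} K.~Knight and W.~Fu. Asymptotics for lasso-type estimators. \textit{Annals of Statistics}, 28(5):1356--1378, 2000.

\bibitem{loh} P.-L. Loh and P.~B\"uhlmann. High-dimensional learning of linear causal networks via inverse covariance estimation. \textit{Journal of Machine Learning Research}, 15:3065--3105, 2014.

\bibitem{ng} I.~Ng, S.~Lachapelle, N.~R. Ke, S.~Lacoste-Julien and K.~Zhang. On the convergence of continuous constrained optimization for structure learning. \textit{AISTATS}, 2022. arXiv:2011.11150.

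\bibitem{peters} J.~Peters and P.~B\"uhlmann. Identifiability of Gaussian structural equation models with equal error variances. \textit{Biometrika}, 101(1):219--228, 2014.

\bibitem{rey} S.~Rey, M.~Navarro, S.~Segarra and G.~Mateos. Exploiting non-negativity in DAG structure learning. arXiv:2605.19947, 2026.

\bibitem{shi} C.~Shi and L.~Li. Testing mediation effects using logic of Boolean matrices. \textit{Journal of the American Statistical Association}, 117, 2022. arXiv:2005.04584.

\bibitem{tian} J.~Tian and J.~Pearl. Probabilities of causation: Bounds and identification. \textit{Annals of Mathematics and Artificial Intelligence}, 28:287--313, 2000.

\bibitem{vdg} S.~van de Geer and P.~B\"uhlmann. $\ell_0$-penalized maximum likelihood for sparse directed acyclic graphs. \textit{Annals of Statistics}, 41(2):536--567, 2013.

\bibitem{yu} Y.~Yu, J.~Chen, T.~Gao and M.~Yu. DAG-GNN: DAG structure learning with graph neural networks. \textit{International Conference on Machine Learning}, 2019.

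\bibitem{zheng} X.~Zheng, B.~Aragam, P.~Ravikumar and E.~P. Xing. DAGs with NO TEARS: Continuous optimization for structure learning. \textit{Advances in Neural Information Processing Systems} 31, 2018.

\end{thebibliography}

\end{document}
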